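# Capacity Theorems for Semi-Deterministic Broadcast Channels with a Common Message and Non-Causal State Information at the Transmitter and the Noisy Receiver

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study the finite-alphabet two-user Broadcast Channel (BC) with i.i.d. states, one common message and two private messages. The transmitter has non-causal Channel State Information (CSI). Receiver 1 observes a function of the input and the state and has no CSI. Receiver 2 has an arbitrary channel and knows the state. Khosravi-Farsani and Marvasti found the capacity region of this model without the common message. We prove that their three-message inner bound is exact whenever any one message is absent, and that it attains the maximum of $\lambda_0R_0+\lambda_1R_1+\lambda_2R_2$ for all non-negative weights outside the range $\lambda_0>\lambda_1>\lambda_2>0$. An explicit channel shows that this exception cannot be dropped. Within the same model, we obtain the entire capacity region for a class that contains all deterministic channels and all binary-input channels. Finally, giving CSI to receiver 1 enlarges the capacity region by a factor of at most $5/4$, and this constant is best possible.

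## I. INTRODUCTION

Gel'fand and Pinsker [2] found the capacity of a single-user channel whose state is known non-causally to the transmitter. Costa [3] showed that, for additive Gaussian interference, the receiver loses nothing by not knowing the state. Khosravi-Farsani and Marvasti [1] carried this phenomenon over to deterministic receivers of a BC. They gave an inner bound with a common message [1, Th. 2]. For private messages only, they proved it tight for the deterministic BC [1, Th. 3] and for the semi-deterministic BC whose noisy receiver has CSI [1, Th. 5]. Lapidoth and Wang [4] later removed the need for CSI at the noisy receiver, again for private messages only.

Less is known when a common message is present. Without state, the deterministic and semi-deterministic BCs were solved in [5], [6]. With state, inner bounds combining Marton's scheme [7] with that of [2] appear in [8], [9], [1]. The earlier capacity results known to us rely on additional structure, such as degradedness [10], [11], [1, Th. 6], conditional independence of the outputs [9], [1, Prop. 2], additive interference [12], message side information [13], or CSI at both receivers [1, Prop. 3]. For the general BC without state, Marton's region was recently shown to be suboptimal [14], and the characterization in [15] needs auxiliary alphabets of unbounded size.

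In this paper we add a common message to the model of [1, Th. 5]. First, we prove a converse that holds for every channel in the model. It determines all three two-message capacity regions, and the weighted sum capacity for five of the six orderings of the weights. Second, we obtain the whole three-dimensional region under a concavity condition, which every deterministic channel and every binary-input channel satisfies. Third, we show that the inner bound can fail in the sixth ordering.

We also quantify the value of CSI at the deterministic receiver. The conclusion of [1] suggests that it has none. The binary example of [12] already shows otherwise for a common message when neither receiver has CSI. We show that CSI can help receiver 1 even when receiver 2 has it and receiver 1 sees the input perfectly. The supremum of the gain factor in our model is exactly $5/4$.

All our theorems assume CSI at receiver 2. We do not solve the common-message problem with two uninformed receivers. Section II contains the results, and the Appendix contains the proofs.

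## II. MAIN RESULTS

All Random Variables (RVs) are finite and logarithms are to base 2. We write $h(\cdot)$ for the binary entropy function, $[x]_+=\max\{x,0\}$, and $R_\Sigma=R_0+R_1+R_2$.

### A. The channel and the inner bound

*Definition:* A semi-deterministic BC with CSI consists of a state distribution $P_S$, a function $f$ with $Y_1=f(X,S)$, and a transition law $\mathbb P(y_2|x,s)$. The channel is memoryless. The states are i.i.d. and independent of the independent uniform messages $M_0,M_1,M_2$. The transmitter knows $S^n$ in advance. Receiver 1 decodes $(M_0,M_1)$ from $Y_1^n$, and receiver 2 decodes $(M_0,M_2)$ from $(Y_2^n,S^n)$. The capacity region under vanishing average error is denoted by $\mathcal C$. When receiver 1 also knows $S^n$, it is denoted by $\mathcal C^+$.

By a *pair* $(W,U)$ we mean a joint distribution $P_SP_{WUX|S}$ followed by the channel. For each pair, define

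$$
\begin{aligned}
A_0&=I(W;Y_1)-I(W;S),\\
A_1&=A_0+H(Y_1|W,S)=H(Y_1|S)-I(W;S|Y_1),\\
A_2&=I(W,U;Y_2|S),\\
B_1&=A_0+I(U;Y_2|W,S)+H(Y_1|W,U,S),\\
B_2&=A_2+H(Y_1|W,U,S),
\end{aligned}\tag{1}
$$

and let

$$
\mathcal R=\bigcup_{P_{WUX|S}}\left\{\begin{array}{l}(R_0,R_1,R_2)\in\mathbb R_+^3:\\ R_0+R_1\le A_1\\ R_0+R_2\le A_2\\ R_0+R_1+R_2\le\min\{B_1,B_2\}\\ 2R_0+R_1+R_2\le A_0+B_2\end{array}\right\}.\tag{2}
$$

***Lemma 1:*** *The region $\mathcal R$ is the region of [1, Th. 2] with second output $(Y_2,S)$. It is convex and compact, and it suffices to take $|\mathcal W|\le|\mathcal X||\mathcal S|+4$ and $|\mathcal U|\le|\mathcal X|+1$. Moreover, $\mathcal R\subseteq\mathcal C$.*

*Proof:* See the Appendix. The coding scheme is that of [1], [9]. We include its analysis because [1] defers it. ∎

### B. Capacity results

The first theorem places no restriction on $f$ or on $\mathbb P(y_2|x,s)$.

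***Theorem 1:*** *For every semi-deterministic BC with CSI at the transmitter and at receiver 2, the following hold.*

1. *If $(R_0,R_1,R_2)\in\mathcal C$, then $(R_0,R_1-\delta,R_2+\delta)\in\mathcal R$ for some $\delta\in[0,R_1]$.*
2. *The regions $\mathcal C$ and $\mathcal R$ coincide on each of the planes $R_0=0$, $R_1=0$ and $R_2=0$.*
3. *For all non-negative weights that do not satisfy $\lambda_0>\lambda_1>\lambda_2>0$,*

$$\max_{\mathcal C}\sum_{j=0}^2\lambda_jR_j=\max_{\mathcal R}\sum_{j=0}^2\lambda_jR_j.\tag{3}$$

*Proof:* See the Appendix. ∎

*Remarks:*

1. The plane $R_0=0$ is [1, Th. 5]. The other two planes give the capacity regions with degraded message sets, in both directions.
2. Part 1 determines the exact tradeoff between $R_0$ and the total private rate $R_1+R_2$.

For a state $s$ and an input distribution $P$, put

$$\varphi_s(P)=\max_{P_{U|X}}\big[I(U;Y_2)-I(U;Y_1)\big],\tag{4}$$

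where $X\sim P$ and the channel is in state $s$.

***Theorem 2:*** *In the model of Theorem 1, if $\varphi_s$ is concave for every $s$, then $\mathcal C=\mathcal R$. This holds, in particular, if each state satisfies one of the following conditions, which may differ from state to state:*

- *(a) $Y_2$ is a function of $X$;*
- *(b) $\mathbb P(\cdot|x,s)$ depends on $x$ only through $f(x,s)$, as when $f(\cdot,s)$ is one-to-one;*
- *(c) $Y_1$ is a function of $Y_2$.*

*Consequently, $\mathcal C=\mathcal R$ for every binary-input channel in the model.*

*Proof:* See the Appendix. ∎

***Corollary 1:*** *The capacity region of any deterministic BC with a common message, and with non-causal CSI at the transmitter and at receiver 2, is*

$$
\bigcup_{P_{WX|S}}\left\{\begin{array}{l}(R_0,R_1,R_2)\in\mathbb R_+^3:\\ R_0+R_1\le H(Y_1|S)-I(W;S|Y_1)\\ R_0+R_2\le H(Y_2|S)\\ R_\Sigma\le\min\{I(W;Y_1)-I(W;S),\,I(W;Y_2|S)\}+H(Y_1,Y_2|W,S)\\ R_0+R_\Sigma\le I(W;Y_1)-I(W;S)+I(W;Y_2|S)+H(Y_1,Y_2|W,S)\end{array}\right\}.\tag{5}
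$$

*Proof:* Apply Theorem 2(a). We have $A_2\le H(Y_2|S)$ and $I(U;Y_2|W,S)+H(Y_1|W,U,S)\le H(Y_1,Y_2|W,S)$. Both hold with equality for $U=Y_2$. ∎

*Remark:* Corollary 1 extends the theorem of [5] to channels with state. Its section $R_0=0$ is the region of [1, Th. 3]. Unlike [1, Prop. 2], it does not require $I(Y_1;Y_2|S)=0$, although it does require one informed receiver.

### C. The remaining ordering of the weights

***Theorem 3:*** *There is a semi-deterministic BC with a binary state, known at the transmitter and at receiver 2, for which $\mathcal C\ne\mathcal R$. For this channel, (3) fails for some $\lambda_0>\lambda_1>\lambda_2>0$.*

*Proof:* See the Appendix. ∎

*Remark:* As in [14], the gain comes from applying the inner bound to two channel uses. The example there cannot serve here, since Marton's region is tight for semi-deterministic channels without state [6].

### D. The value of CSI at the deterministic receiver

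By [1, Th. 5], $\mathcal C$ and $\mathcal C^+$ agree on the plane $R_0=0$. The next theorem compares them everywhere.

***Theorem 4:*** *In the model of Theorem 1, if $(R_0,R_1,R_2)\in\mathcal C^+$, then $(\frac45R_0,\frac45R_1,R_2)\in\mathcal R$. Hence*

$$\tfrac45\,\mathcal C^+\subseteq\mathcal R\subseteq\mathcal C\subseteq\mathcal C^+.\tag{6}$$

*For every $\rho>4/5$, there is a deterministic BC with $Y_1=X$ for which $\rho\,\mathcal C^+\not\subseteq\mathcal C$.*

*Proof:* See the Appendix. ∎

## III. CONCLUSION

For the semi-deterministic BC with CSI at the transmitter and the noisy receiver, the inner bound of [1] is optimal for all weights outside $\lambda_0>\lambda_1>\lambda_2>0$. It is optimal for all weights when each $\varphi_s$ is concave. In the exceptional range it can be strictly suboptimal, but it always attains at least $4/5$ of the optimum. The exact capacity in that range remains open for general channels.

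# APPENDIX

➢ ***Proof of Lemma 1:***

*Identification.* Replace $Y_2$ by $(Y_2,S)$ in [1, Eq. (10)], and use

$$I(V;U|W)+I(V,U,W;S)=I(W,U;S)+I(V;U,S|W).$$

The result is (2), with each $H(Y_1|W,Z)$, for $Z=S$ or $Z=(U,S)$, replaced by $I(V;Y_1|W)-I(V;Z|W)$. This difference is at most $I(V;Y_1|W,Z)\le H(Y_1|W,Z)$, with equality for $V=Y_1$.

*Convexity and compactness.* To *mix* two pairs, select one of them by a RV $Q$ independent of $S$, and include $Q$ in $W$. Each quantity in (1) is then at least the corresponding average. Hence $\mathcal R$ is convex.

Apply the support lemma [16, App. C] to $W$, preserving $P_{SX}$, $H(S|W)-H(Y_1|W)$, and $H(Y_i|W,S)$ and $H(Y_i|W,U,S)$ for $i=1,2$. Then apply it to $U$ separately for each $(w,s)$, preserving the input distribution and the two output entropies given $U$. This gives the cardinality bounds, and compactness follows.

*Achievability.* Fix a pair and a triple satisfying (2). Put

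$$g_1=H(Y_1|W,S),\qquad g_2=I(U;Y_2|W,S),\qquad m=I(U;Y_1|W,S).$$

Then $B_1=A_1+g_2-m$, $B_2=A_2+g_1-m$ and $A_0+B_2=A_1+A_2-m$.

Let $l_1=\min\{m,A_1-R_0-R_1\}$ and $l_2=m-l_1$. By (2) and $m\le g_1$, we have $0\le l_i\le\min\{g_i,A_i-R_0-R_i\}$. Set $R_{ii}=\min\{R_i,g_i-l_i\}$ and $R_c=R_\Sigma-R_{11}-R_{22}$. Checking the two cases in each minimum gives

$$R_{ii}+l_i\le g_i,\qquad R_c+R_{ii}+l_i\le A_i,\qquad i=1,2.\tag{A.1}$$

Split off from $M_i$ a part $M_{ii}$ of rate $R_{ii}$. Collect $M_0$ and the two remaining parts into $M_c$. Replace each of these five partial rates $x$ by $[x-3\eta]_+$, where $\eta>0$. With $V=Y_1$, put

$$L_0=I(W;S)+\eta,\quad L_1=I(V;S|W)+l_1+\eta,\quad L_2=I(U;S|W)+l_2+\eta.$$

For each $m_c$, draw $2^{nL_0}$ cloud words from $P_W$. Attach to each cloud word $2^{nL_1}$ words drawn from $P_{V|W}$ for each $m_{11}$, and $2^{nL_2}$ words drawn from $P_{U|W}$ for each $m_{22}$.

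The encoder takes the first cloud word for $m_c$ that is typical with $S^n$. It then looks for attached words for $m_{11}$ and $m_{22}$ that complete a typical quadruple. By [9, Sec. II and App. A], this succeeds with probability tending to one if

$$
\begin{gathered}
L_0>I(W;S),\qquad L_1>I(V;S|W),\qquad L_2>I(U;S|W),\\
L_1+L_2>I(V;S|W)+I(U;S|W)+I(U;V|W,S).
\end{gathered}
$$

These conditions hold. The input is generated from $P_{X|WVUS}$.

Each receiver looks for a cloud word and an attached word of its own that are typical with its observation. Deleting an unselected cloud does not change the transmission, so the packing lemma [16] applies to such clouds. They cause vanishing error at receiver $i$ if $R_c+R_{ii}+l_i+2\eta<A_i$. Wrong values of $m_{ii}$ in the selected cloud cause vanishing error if $R_{ii}+l_i+\eta<g_i$. Here the rates are the reduced ones.

By (A.1), each of these conditions holds unless all message rates in it are zero. In that case the corresponding event cannot cause a message error. Let $\eta\to0$. ∎

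➢ ***Proof of Theorem 1:***

*Step 1: Bounds from a code.* Let $(R_0,R_1,R_2)\in\mathcal C$, let $\epsilon>0$, and put $r_j=[R_j-\epsilon]_+$. Since $\mathcal R$ is compact, it suffices to prove parts 1 and 2 for $r=(r_0,r_1,r_2)$. By Fano's inequality, some code of length $n$ satisfies

$$
\begin{gathered}
nr_0\le\min\{I(M_0;Y_1^n),\,I(M_0;Y_2^n|S^n)\},\\
nr_1\le H(Y_1^n|M_0,M_2,S^n),\qquad nr_2\le I(M_2;Y_2^n|M_0,S^n).
\end{gathered}\tag{A.2}
$$

Define

$$W_t=(M_0,Y_1^{t-1},S_{t+1}^n),\qquad T_t=Y_{2,t+1}^n,\qquad U_t=(M_2,S^{t-1},T_t).$$

Let $Q$ be an independent uniform time index. Put $W=(Q,W_Q)$, and let $T,U,S,X,Y_1,Y_2$ be the variables at time $Q$. Then $\mathsf P=(W,U)$ and $\mathsf P'=((W,T),U)$ are pairs, and $T$ is a function of $U$.

For any sequences $F^n,G^n$ and any RV $C$, telescoping $H(F^t,G_{t+1}^n|C)$ gives the Csiszár–Körner identity

$$H(F^n|C)-H(G^n|C)=\sum_t\big[H(F_t|C,F^{t-1},G_{t+1}^n)-H(G_t|C,F^{t-1},G_{t+1}^n)\big].$$

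We use it three times:

$$
\begin{aligned}
d_1&\triangleq H(Y_1^n|M_0)-H(S^n|M_0)=n[H(Y_1|W)-H(S|W)],\\
d_2&\triangleq H(Y_1^n|M_0)-H(Y_2^n,S^n|M_0)=n[H(Y_1|W,T)-H(Y_2,S|W,T)],\\
d_3&\triangleq H(Y_1^n|M_0,M_2,S^n)-H(Y_2^n|M_0,M_2,S^n)\\
&=n[H(Y_1|W,U,S)-H(Y_2|W,U,S)].
\end{aligned}
$$

We have $H(S^n|M_0)=nH(S)$, $H(Y_1^n)\le nH(Y_1)$ and $H(Y_2^n|S^n)\le nH(Y_2|S)$. Therefore (A.2) yields

$$
\begin{aligned}
nr_0&\le H(Y_1^n)-nH(S)-d_1\le nA_0(\mathsf P),\\
nr_1&\le\textstyle\sum_tH(Y_{1,t}|M_0,M_2,S^n,Y_1^{t-1})\le nH(Y_1|W,S),\\
n(r_0+r_2)&\le H(Y_2^n|S^n)-\textstyle\sum_tH(Y_{2,t}|M_0,M_2,S^n,Y_{2,t+1}^n)\le nA_2(\mathsf P),\\
nr_\Sigma&\le H(Y_2^n|S^n)+d_3\le nB_2(\mathsf P),\\
nr_\Sigma&\le H(Y_1^n)-nH(S)-d_2+d_3\le nB_1(\mathsf P').
\end{aligned}\tag{A.3}
$$

The fourth line uses receiver 2's bound on $r_0$, and the fifth uses receiver 1's. The first two lines give $r_0+r_1\le A_1(\mathsf P)$.

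The last line involves $\mathsf P'$ instead of $\mathsf P$, and passing to $\mathsf P'$ may decrease $A_1$. The remaining steps deal with this mismatch.

*Step 2: Balanced pairs.* Call a pair *balanced* if $r_0\le A_0$ and $r_\Sigma\le\min\{B_1,B_2\}$. Define its slacks by $\sigma_i=A_i-r_0-r_i$, $i=1,2$. A balanced pair with both slacks non-negative shows that $r\in\mathcal R$. Since $A_1+A_2\ge A_0+B_2$, every balanced pair satisfies

$$\sigma_1+\sigma_2\ge0.\tag{A.4}$$

We claim that $r\in\mathcal R$ whenever there are balanced pairs $\mathsf P_1,\mathsf P_2$ with $\sigma_1(\mathsf P_1)\ge0$ and $\sigma_2(\mathsf P_2)\ge0$. If $\sigma_1(\mathsf P_2)\ge0$, use $\mathsf P_2$. Otherwise, mix the two pairs with weights that make the average of $\sigma_1$ zero. By (A.4), the average of $\sigma_2$ is then non-negative. The mixture is balanced and its slacks are at least these averages, which proves the claim.

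*Step 3: A pair $\mathsf P_2$ always exists.* We let the choice of auxiliary depend on the code, a device taken from [4]. The pairs $\mathsf P$ and $\mathsf P'$ have the same $A_2$ and $B_2$, so both have $\sigma_2\ge0$.

If $A_0(\mathsf P')\ge A_0(\mathsf P)$, then $\mathsf P'$ is balanced. Otherwise, $I(U;Y_2|W,S)\ge I(U;Y_2|W,T,S)$ gives $B_1(\mathsf P)\ge B_1(\mathsf P')$, and $\mathsf P$ is balanced. Let $\mathsf P_2$ be the balanced pair so obtained.

Put $\delta=[-\sigma_1(\mathsf P_2)]_+$. Since $A_1\ge A_0\ge r_0$, we have $\delta\le r_1$. By (A.4), the triple $(r_0,r_1-\delta,r_2+\delta)$ satisfies (2) for $\mathsf P_2$. This proves part 1, and with it the case $R_1=0$ of part 2.

*Step 4: A candidate for $\mathsf P_1$.* For any pair, write $\Delta=I(U;Y_2|W,S)-I(U;Y_1|W,S)$. Then

$$B_1=A_1+\Delta,\qquad B_2=I(W;Y_2|S)+H(Y_1|W,S)+\Delta.\tag{A.5}$$

Keep the distribution of $(W,S,X)$ from $\mathsf P$. For each $(w,s)$, replace $U$ by a maximizer in (4). The resulting pair $\mathsf P_1$ has

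$$\Delta(\mathsf P_1)=\mathbb E\,\varphi_S(P_{X|W,S})\ge\max\{0,\Delta(\mathsf P)\}.$$

Its $A_0$ and $A_1$ equal those of $\mathsf P$, and its $B_2$ is no smaller. By Steps 2 and 3,

$$r_\Sigma\le A_1(\mathsf P)+\mathbb E\,\varphi_S(P_{X|W,S})\quad\Longrightarrow\quad r\in\mathcal R.\tag{A.6}$$

If $R_2=0$, the hypothesis of (A.6) follows from $r_0+r_1\le A_1(\mathsf P)$.

If $R_0=0$, use the pair $(\emptyset,(W,U))$. It has $A_0=0$, $A_1=H(Y_1|S)\ge A_1(\mathsf P)$, $A_2=A_2(\mathsf P)$ and $B_1=B_2=B_2(\mathsf P)$. This completes part 2.

*Step 5: Weights.* If $\lambda_2\ge\lambda_1$, then (3) follows from part 1. If $\lambda_2=0$, it follows from the plane $R_2=0$. If $\lambda_0\le\lambda_1$, it follows from the plane $R_0=0$, because $(0,R_0+R_1,R_2)\in\mathcal C$. Only $\lambda_0>\lambda_1>\lambda_2>0$ is left. ∎

➢ ***Proof of Theorem 2:***

We verify the hypothesis of (A.6). Since $I(W,T;S|Y_1)\ge I(W;S|Y_1)$, we have $A_1(\mathsf P')\le A_1(\mathsf P)$. By (A.3), (A.5) and Jensen's inequality,

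$$r_\Sigma\le A_1(\mathsf P')+\mathbb E\,\varphi_S(P_{X|W,T,S})\le A_1(\mathsf P)+\mathbb E\,\varphi_S(P_{X|W,S}).$$

Hence $\mathcal C=\mathcal R$.

In a fixed state, $I(U;Y_2)-I(U;Y_1)\le I(U;Y_2|Y_1)\le I(X;Y_2|Y_1)$. Equality holds for $U=Y_2$ in case (a) and for $U=X$ in case (c). In both cases $\varphi_s=H(Y_2|Y_1)-H(Y_2|X)$, which is concave in $P$. In case (b), data processing gives $\varphi_s=0$. For a binary input, $f(\cdot,s)$ is one-to-one or constant, so (b) or (c) applies. ∎

➢ ***Proof of Theorem 3:***

*Step 1: The channel.* Let $\gamma=1/20$. The function $h(x)-h(\gamma x)$ is strictly concave on $[0,1]$ and has negative derivative at $1/2$. Let $\mu\ge0$ be its maximum and $\pi<1/2$ its unique maximizer. Put $c=1-h(2\pi(1-\pi))>0$. Fix an integer $k\ge3$ with $c(k-2)^2>8k$, and set

$$q=2^k,\qquad p=\frac1q\sqrt{\frac c{2k}}\,,\qquad\text{so that}\qquad p>\frac2{q(k-2)}.\tag{A.7}$$

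Write a vector in $\mathbb F_2^{2k}$ as $v=(v',v'')$ with halves of length $k$, and put $\bar v=(v'',v')$. Let $\mathcal J=\{j\in\mathbb F_2^{2k}:j'\ne0\}$, so that $|\mathcal J|=q(q-1)$.

The state $S$ is a uniform bit. The input is $X=(J,N,F,E)$, where $J\in\mathcal J$, $N$ and $F$ are bits, and $E=(E_a,E_b)$ consists of two vectors in $\mathbb F_2^{2k}$. Put $V=E_a+E_b$. With arithmetic modulo 2, the outputs are

$$Y_1=\big(J,\ \langle J,V\rangle+S\,\mathbf 1\{J''=0\}+N\big),\qquad Y_2=(G,\ F+NK).$$

Here $K$ is Bernoulli$(\gamma)$. The variable $G$ consists of a label $\Theta$ together with $E$, $E_a$ or $E_b$, which $\Theta$ selects with probabilities $p$, $(1-p)/2$ and $(1-p)/2$. The noises $K$ and $\Theta$ are independent of each other and of $(X,S)$.

Let $\ell=\log|\mathcal J|$. We show that the triple $R^*$ given by

$$R_0^*=\frac c{2q^2},\qquad R_1^*=\ell+1-R_0^*,\qquad R_2^*=2k(1+p)+\mu$$

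lies in $\mathcal C$ but not in $\mathcal R$.

*Step 2: Achievability with two letters.* Apply Lemma 1 to two channel uses, whose joint variables we write in bold. Take all input components independent of each other and of the states. Let each $J,F,E$ be uniform and each $N$ be Bernoulli$(\pi)$. Choose $U=(\mathbf E,\mathbf F)$ and $W=V_1+\bar V_2$, where the subscripts denote time.

Given $(W,\mathbf S,J_1,J_2)$, the vector $V_1$ is uniform and $\langle J_2,V_2\rangle=\langle\bar J_2,V_1+W\rangle$. If $J_1\ne\bar J_2$, the two bits seen by receiver 1 are therefore independent and uniform.

The event $J_1=\bar J_2$ has probability $(q-1)^2/|\mathcal J|^2=q^{-2}$. On this event $J_1''$ and $J_2''$ are both non-zero, so the states do not enter. The first bit is uniform, and the sum of the two bits is $\langle J_1,W\rangle+N_1+N_2$.

Hence $(W,\mathbf Y_1)$ is independent of $\mathbf S$, the output $\mathbf Y_1$ is uniform, and

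$$A_0=c/q^2=2R_0^*,\qquad A_1=2(\ell+1)=2(R_0^*+R_1^*).$$

Receiver 2 learns $W$ if it sees all of $E$ at both times, and otherwise learns nothing about $W$. Thus $I(W;\mathbf Y_2|\mathbf S)=2kp^2=A_0$, which gives $B_1=B_2$. Finally, since $R_0^*\le c\le1-h(\pi)$,

$$
\begin{aligned}
A_2&=2[2k(1+p)+1-h(\gamma\pi)]=2[R_2^*+1-h(\pi)]\ge2(R_0^*+R_2^*),\\
B_2&=A_2+2[\ell+h(\pi)]=2R_\Sigma^*.
\end{aligned}
$$

So $2R^*$ satisfies (2) for the two-letter channel, and $R^*\in\mathcal C$.

*Step 3: An entropy inequality.* We claim that, in either state and for every input distribution,

$$H(Y_1)-H(Y_2)\le\ell+\mu-H(\Theta)-\tfrac1{10}H(E).\tag{A.8}$$

Let the most likely value of $E$ have probability $1-\delta$, and let $v_0$ be the corresponding value of $V$. Then $h(\delta)\le H(E)$ and $\delta\le-\log(1-\delta)\le H(E)$.

Put $\beta=\Pr\{N=1\}$ and $N_0=N+\langle J,V+v_0\rangle$. Then $x=\Pr\{N_0=1\}\le\beta+\delta$. The output $Y_1$ is in bijection with $(J,N_0)$. Since $h$ is subadditive and increasing on $[0,1/2]$,

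$$H(Y_1)\le\ell+h(x)\le\ell+\mu+h(\gamma x)\le\ell+\mu+h(\gamma\beta)+h(\gamma\delta).$$

For a Bernoulli$(\delta)$ bit $Z$ independent of $K$,

$$h(\gamma\delta)=I(Z;ZK)+H(ZK|Z)\le\gamma h(\delta)+\delta h(\gamma)\le(\gamma+h(\gamma))H(E).$$

Similarly, $I(E;NK)\le I(E;NK|K)\le\gamma H(E)$, so

$$h(\gamma\beta)\le H(NK|E)+\gamma H(E)\le H(F+NK|E)+\gamma H(E).$$

The last step holds because, given $E=e$, each value of $F+NK$ has probability at least $\gamma\Pr\{N=1|E=e\}$.

On the other hand, $H(E_a)+H(E_b)\ge H(E)$ gives

$$H(Y_2)\ge H(G)+H(F+NK|E)\ge H(\Theta)+\tfrac12H(E)+H(F+NK|E).$$

Since $2\gamma+h(\gamma)<0.4$, these bounds prove (A.8).

Suppose that $H(Y_1)-H(Y_2)=\ell+\mu-H(\Theta)$. Then $E$ is constant, and

$$\ell+\mu=H(J,N)-H(F+NK)\le\ell+h(\beta)-h(\gamma\beta).$$

This forces $\beta=\pi$, with $J$ uniform and independent of $N$.

*Step 4: A Fourier inequality.* If a RV $Z$ on $\mathbb F_2^d$ has all its probabilities at most $q2^{-d}$, then

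$$\sum_{j\ne0}\big[1-H(\langle j,Z\rangle)\big]\le\frac{q-1}{k-2}\,[d-H(Z)].\tag{A.9}$$

To see this, let $u(z)=2^dP_Z(z)\in[0,q]$. By $1-h(\frac{1-t}2)\le t^2$ and Parseval's identity, the left side is at most the uniform average of $(u-1)^2$. The ratio

$$\frac{u\ln u-u+1}{(u-1)^2}=\int_0^1\frac{1-t}{1+t(u-1)}\,dt$$

decreases in $u$, and at $u=q$ it is at least $(\ln q-1)/(q-1)$. The uniform average of $u\ln u-u+1$ is $[d-H(Z)]\ln2$. Since $\ln q-1\ge(k-2)\ln2$, (A.9) follows.

*Step 5: One letter does not suffice.* Suppose that $R^*$ satisfies (2) for some pair $(W,U)$.

The inequality $\ell+1\le A_1$ forces $H(Y_1|S)=\ell+1$ and $I(W;S|Y_1)=0$. Thus $(W,Y_1)$ is independent of $S$.

Next, $H(Y_2|S)\le H(\Theta)+2k(1+p)+1$, with equality only if $E$ is uniform and independent of $S$. Applying (A.8) for each $(w,u,s)$ gives

$$B_2=H(Y_2|S)+H(Y_1|W,U,S)-H(Y_2|W,U,S)\le R_\Sigma^*.$$

Equality must hold. Hence $E$ is uniform, independent of $S$, and a function of $(W,U,S)$. Moreover, $J$ is uniform, $N$ is Bernoulli$(\pi)$, and $J$, $N$ and $(W,E,S)$ are mutually independent.

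Put $\iota=I(W;V|S)=2k-H(V|W,S)$. Since $B_2=R_\Sigma^*$ and $B_1=B_2+A_0-I(W;Y_2|S)$, the last two lines of (2) give

$$A_0\ge I(W;Y_2|S)\ge p\,\iota,\qquad A_0\ge R_0^*>0.\tag{A.10}$$

Let $O_j=\langle j,V\rangle+S\,\mathbf 1\{j''=0\}+N$. Each $(W,O_j)$ is independent of $S$, and

$$A_0=I(W;Y_1)=\frac1{|\mathcal J|}\sum_{j\in\mathcal J}I(W;O_j).$$

For $j=(j',0)$, this independence gives

$$0=\mathbb E[(-1)^{O_j+S}\,|\,W]=(1-2\pi)\,\mathbb E[(-1)^{\langle j',V'\rangle}\,|\,W].$$

As this holds for every $j'\ne0$, the vector $V'$ is uniform given $W$. Therefore $P_{V|W}\le1/q=q2^{-2k}$.

For $j''\ne0$, use $I(W;O_j)\le1-H(\langle j,V\rangle|W)$, and apply (A.9) to $V$ given $W$, with $d=2k$. For $j''=0$, use $I(W;O_j)\le1-H(\langle j',V'\rangle|W,S)$, and apply (A.9) to $V'$ given $(W,S)$, with $d=k$. In the latter case the hypothesis of (A.9) is automatic.

Both $2k-H(V|W)$ and $k-H(V'|W,S)$ are at most $\iota$. Hence

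$$A_0\le\frac{2\iota}{q(k-2)}.$$

Together with (A.7) and (A.10), this forces $\iota=0$ and then $A_0\le0$, a contradiction.

Thus $R^*\notin\mathcal R$. Since $\mathcal R$ is compact, convex and closed under decreasing rates, some non-negative weight vector separates $R^*$ from it. By Theorem 1, that vector satisfies $\lambda_0>\lambda_1>\lambda_2>0$. ∎

➢ ***Proof of Theorem 4:***

*The inclusion.* Let $(R_0,R_1,R_2)\in\mathcal C^+$ and $r_j=[R_j-\epsilon]_+$. Apply (A.3) to the channel with first output $(Y_1,S)$, and rename $(W,U)$ as $U$. This gives

$$r_0+r_1\le H(Y_1|S),\quad r_0+r_2\le I(U;Y_2|S),\quad r_\Sigma\le I(U;Y_2|S)+H(Y_1|U,S).$$

Return to the original channel, and consider the pairs $(\emptyset,U)$ and $(Y_1,U)$. Both have $A_1\ge r_0+r_1$ and $A_2\ge r_0+r_2$. The first has $A_0=0$ and $B_1=B_2\ge r_\Sigma$. The second has

$$
\begin{gathered}
A_0=H(Y_1|S)\ge r_0+r_1,\qquad B_2\ge r_0+r_2,\\
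B_1=H(Y_1|U,S)+I(U;Y_1,Y_2|S)\ge r_\Sigma.
\end{gathered}
$$

If $r_0+r_1=0$, use the first pair. Otherwise, mix them with weight $\theta=4r_0/(5(r_0+r_1))$ on the second. The mixture has $A_0\ge\frac45r_0$ and $B_1\ge r_\Sigma$. Since $4r_0r_1\le(r_0+r_1)^2$, it also has

$$B_2\ge r_\Sigma-\theta r_1\ge\tfrac45(r_0+r_1)+r_2.$$

So $(\frac45r_0,\frac45r_1,r_2)\in\mathcal R$. Let $\epsilon\to0$.

*Sharpness.* Let $q=2^k$, let $S$ be uniform on $\mathbb F_q$, and take

$$X=(X',X'')\in\mathbb F_q^2,\qquad Y_1=X,\qquad Y_2=X'+SX''.$$

Sending $X''=M_1$ and $X'=M_0-SM_1$ shows that $(k,k,0)\in\mathcal C^+$.

Put $c_k=3\log(2k+1)+3$. We claim that every joint distribution of $(X,S)$, with $S$ not necessarily uniform, satisfies

$$2H(X|Y_2,S)\le H(X)+k-H(S)+c_k.\tag{A.11}$$

We begin with the usual second-moment count for universal hashing. For $L\subseteq\mathbb F_q^2$, let $n_{s,y}$ be the number of $x\in L$ with $x'+sx''=y$, and let $m(L,s)=\max_yn_{s,y}$. Two distinct points collide for at most one $s$, so

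$$\frac1q\sum_{s,y}\Big(n_{s,y}-\frac{|L|}q\Big)^2\le|L|.$$

It follows that

$$\frac1q\sum_sm(L,s)^2\le\frac{2|L|^2}{q^2}+2|L|\le4|L|.$$

Order the values of $X$ by decreasing probability, and let $L_j$ consist of the first $2^j$ values, $0\le j\le2k$. Let $J$ be the least $j$ with $X\in L_j$. The rank of $x$ is at most $1/P_X(x)$, so $\mathbb EJ\le H(X)+1$.

Put $g(s)=\sum_j2^{-j}m(L_j,s)^2$, so that $\sum_sg(s)\le4(2k+1)q$. Then

$$
\begin{aligned}
2H(X|Y_2,S)&\le2H(J)+2\,\mathbb E\log m(L_J,S)\\
&\le2\log(2k+1)+\mathbb EJ+\mathbb E\log g(S).
\end{aligned}
$$

Jensen's inequality gives $\mathbb E\log g(S)\le\log\sum_sg(s)-H(S)$, and (A.11) follows.

Now take any triple in $\mathcal C$. Add the last inequality of (5) to the sum-rate bound containing $I(W;Y_2|S)$. Then apply (A.11) conditionally on each value of $W$, noting that $k-H(S|W)=I(W;S)$. This gives

$$
\begin{aligned}
3R_0+2R_1+2R_2&\le I(W;X)-I(W;S)+2H(Y_2|S)+2H(X|W,Y_2,S)\\
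&\le H(X)+2k+c_k\le4k+c_k.
\end{aligned}
$$

Thus $\rho(k,k,0)\in\mathcal C$ implies $\rho\le\frac45+\frac{c_k}{5k}$, and the right side tends to $4/5$ as $k\to\infty$. ∎
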